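# How Much Can a Label Inference Attack Gain under Label Differential Privacy?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu et al. (2023) showed that $(\varepsilon,\delta)$-label differential privacy (label-DP) limits the expected advantage of a label inference attack over the Bayes classifier to $1-\frac{2(1-\delta)}{1+e^\varepsilon}$. We show that $e^\varepsilon$ can be replaced by $\sqrt{\delta+(1-\delta)e^\varepsilon}$, and by nothing smaller. This follows from the exact trade-off between attack utility and baseline, which also improves the later $f$-DP bound $1-f(\text{baseline})$. For weighted accuracy, we determine the optimal attack utility under every $f$-DP guarantee and every prior. We then go beyond expectations. For every bounded utility, the worst-case utility on an event of probability $\beta$ equals the worst-case expected utility with $\delta$ replaced by $\delta/\beta$, up to an explicit error that vanishes with the number of samples. Finally, for accuracy under $(\varepsilon,\delta)$-label-DP, a single mechanism exactly maximizes the expectation of every increasing convex function of the number of recovered labels.

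## 1 INTRODUCTION

Label differential privacy (Chaudhuri and Hsu, 2011) protects the labels of a dataset whose features are public. It cannot keep a label inference attack (LIA) from being accurate, since the features may already predict the labels. Wu et al. (2023) therefore measured an attack by its *advantage* over the Bayes classifier, and bounded the expected advantage in terms of $(\varepsilon,\delta)$.

Later work improved this result in two directions. Kulynych et al. (2025) bounded expected success in terms of the baseline and the whole $f$-DP curve. Steinke et al. (2023), Mahloujifar et al. (2024) and Swanberg et al. (2025) bounded the tail of the number of successful guesses. Matching attacks are known in special cases, such as pure DP with nearly uniform priors, but Swanberg et al. report a gap for skewed priors. Skewed priors are the usual case in label inference, because the prior is the label distribution given informative features.

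In this paper, we give upper bounds with matching attacks for arbitrary priors and privacy curves. We first find the best bound that depends on the prior only through the baseline (Theorem 1), and with it the optimal constant in the theorem of Wu et al. (Corollary 1). For weighted accuracy, we then find the best bound for each individual prior (Theorem 2).

Our main result, Theorem 3, extends the optimal bound from the expectation to every confidence level. It shows that $\delta$ should be compared with the failure probability $\beta$, whatever the number of samples. For accuracy under $(\varepsilon,\delta)$-label-DP, Theorem 4 identifies an exact worst-case mechanism at every sample size.

## 2 PRELIMINARIES

**Notations.** The public features $X=(X_1,\dots,X_n)$ are fixed throughout. The labels are $Y=(Y_1,\dots,Y_n)\in\mathcal Y^n$, and $Y_{-i}$ omits the $i$th label. All sets and functions are assumed measurable. For a finite measure $Q$, we write $|Q|$ for its mass and $Q[\varphi]=\int\varphi\,dQ$. Logarithms are natural, and $x_+=\max\{x,0\}$.

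**Label differential privacy.** We allow several guarantees to hold at once.

**Definition 1.** A *profile* is a nonempty set $\mathcal P\subseteq[0,\infty)^2$. A mechanism $\mathcal M$ is *$\mathcal P$-label-DP* if
$$\mathbb P(\mathcal M(\mathbf y)\in S)\le e^\varepsilon\,\mathbb P(\mathcal M(\mathbf y')\in S)+\delta$$
for all $(\varepsilon,\delta)\in\mathcal P$, all events $S$, and all $\mathbf y,\mathbf y'$ differing in one label. We write
$$h(x)=\inf_{(\varepsilon,\delta)\in\mathcal P}\{(e^\varepsilon-1)x+\delta\},\qquad \mathcal P/\beta=\{(\varepsilon,\delta/\beta):(\varepsilon,\delta)\in\mathcal P\}.$$

The function $h$ is nonnegative, nondecreasing, concave and continuous on $[0,\infty)$. In particular, $c\,h(x)\le h(cx)$ for $c\in[0,1]$.

A single pair gives $(\varepsilon,\delta)$-label-DP. For a symmetric trade-off function $f$ with convex conjugate $f^*$, $f$-DP is equivalent to the profile $\{(\varepsilon,1+f^*(-e^\varepsilon)):\varepsilon\ge0\}$ (Dong et al., 2022). For $\mu$-Gaussian DP, this gives $h(x)=\Phi(\Phi^{-1}(x)+\mu)-x$ when $x\le\Phi(-\mu/2)$, and $h$ is constant beyond that point. Here $\Phi$ is the standard normal distribution function.

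**Definition 2.** A kernel $Q=(Q_y)_{y\in\mathcal Y}$ of finite measures is *$\mathcal P$-close* if
$$Q_y(S)-Q_{y'}(S)\le h(Q_{y'}(S))\quad\text{for all }y,y',S.$$
It is a *randomizer* if every $Q_y$ has mass one.

By integrating over level sets, closeness is equivalent to $Q_y[\varphi]\le e^\varepsilon Q_{y'}[\varphi]+\delta$ for all $(\varepsilon,\delta)\in\mathcal P$ and all $[0,1]$-valued $\varphi$. The $\mathcal P$-close kernels form a convex set containing zero. Applying $\mathcal P$-close randomizers independently to the labels gives a $\mathcal P$-label-DP mechanism.

**Label-DP algorithms.** We will use two mechanisms for finite $\mathcal Y$.

1. *RRWithPrior* (Ghazi et al., 2021) runs $\varepsilon$-randomized response on the $k$ labels that are most likely under a prior $\pi$. It maps any other label to a uniform choice among those $k$. If $\Pi_k$ is their total probability, the best $k$ gives accuracy
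$$v(\pi)=\max_{1\le k\le|\mathcal Y|}\frac{e^\varepsilon\,\Pi_k}{e^\varepsilon+k-1}.$$
Ghazi et al. proved that this is optimal among $(\varepsilon,0)$-private randomizers.

2. *Leaky RRWithPrior* publishes all labels with probability $\delta$, and otherwise applies RRWithPrior independently to each label. It is $(\varepsilon,\delta)$-label-DP. Its construction follows the extremal binary mechanism of Kairouz et al. (2015).

## 3 IS THE KNOWN ADVANTAGE BOUND TIGHT?

### 3.1 Label Inference Attacks and Known Bounds

**Threat model.** As in Wu et al., the labels are independent given $X$, with priors $\pi_i=\mathbb P(\cdot\mid X_i)$. The adversary sees $X$, the priors and the output of a $\mathcal P$-label-DP mechanism. It returns guesses $Z\in\mathcal Z^n$. By post-processing, the map from labels to guesses is also $\mathcal P$-label-DP.

**Attack utility.** For a utility $u:\mathcal Z\times\mathcal Y\to[0,1]$, define
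$$U=\frac1n\sum_i u(Z_i,Y_i),\qquad \mathrm{EAU}=\mathbb E\,U,\qquad \text{L-EAU}=\frac1n\sum_i\sup_z\mathbb E\,u(z,Y_i).$$
The advantage is $\mathrm{Adv}=\mathrm{EAU}-\text{L-EAU}$. Put $B(y)=\sup_z u(z,y)$ and $\bar B=\frac1n\sum_i\mathbb E B(Y_i)$, and assume $\bar B>0$.

Wu et al. take $\mathcal Z=\mathcal Y$. Our examples can be put in that form by using the disjoint union for both spaces and setting $u=0$ on the new pairs.

**Known bounds.** Theorem 2 of Wu et al. states that $(\varepsilon,\delta)$-label-DP implies
$$\mathrm{Adv}\le\Big(1-\frac{2(1-\delta)}{1+e^\varepsilon}\Big)\bar B.\tag{1}$$
Under $f$-DP, the result of Kulynych et al. (2025) gives $\mathrm{EAU}\le1-f(\text{L-EAU})$.

**Reduction to one label.** Define
$$\mathrm{val}_\pi(Q)=\int Q_y[u(\cdot,y)]\,\pi(dy),\qquad V(\pi,\mathcal P)=\sup_Q\mathrm{val}_\pi(Q),\qquad \bar V(\mathcal P)=\frac1n\sum_iV(\pi_i,\mathcal P),$$
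where the supremum is over $\mathcal P$-close randomizers. Below, conditioning on $Y_i=y$ means running the experiment with the $i$th label set to $y$.

**Lemma 1.** *Let $\xi$ be independent of $(Y,Z)$, and let $0\le\psi(Z,Y_{-i},\xi)\le\Psi(Y_{-i},\xi)$ be bounded. Then the kernel*
$$Q_y(S)=\mathbb E[\psi\,\mathbf 1\{Z_i\in S\}\mid Y_i=y]$$
*satisfies $Q_y(S)\le e^\varepsilon Q_{y'}(S)+\delta\,\mathbb E\Psi$ for all $(\varepsilon,\delta)\in\mathcal P$ and all $y,y',S$.*

*Proof.* Fix $(Y_{-i},\xi)$ with $\Psi>0$, and apply label-DP to the $[0,1]$-valued function $\psi\mathbf 1\{Z_i\in S\}/\Psi$ of $Z$. Multiply by $\Psi$ and average over $(Y_{-i},\xi)$, whose law does not depend on $y$. ∎

Taking $\psi=\Psi=1$ gives $\mathrm{EAU}\le\bar V(\mathcal P)$, and independent randomizers approach this value. Thus $\bar V(\mathcal P)$ is the worst-case EAU.

### 3.2 The Optimal Bound for a Given Baseline

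**Theorem 1.** *Let $a=\mathrm{EAU}/\bar B$ and $b=\text{L-EAU}/\bar B$. Every attack on a $\mathcal P$-label-DP mechanism satisfies*
$$a-b\le h\big(b(1-a)\big).\tag{2}$$
*Conversely, suppose that $0\le b\le a\le1$ and $b<1$ satisfy (2). Then for every $n$ there are finite instances with $\bar B=1$, and attacks on $\mathcal P$-label-DP mechanisms, for which $(\text{L-EAU},\mathrm{EAU})$ converges to $(b,a)$.*

*Proof.* Fix $(\varepsilon,\delta)\in\mathcal P$ and put $\gamma=e^\varepsilon$. We must show $a-b\le(\gamma-1)b(1-a)+\delta$. This is trivial if $\delta\ge1$. Otherwise it is equivalent to
$$a\le F(b):=\frac{\gamma b+\delta}{1+(\gamma-1)b},$$
and $F$ is concave on $[0,1]$.

Fix $i$ with $B_i=\mathbb EB(Y_i)>0$, and let $Q$ be the randomizer of Lemma 1 with $\psi=\Psi=1$. Let $\nu(dy)=B(y)\pi_i(dy)/B_i$ and $\tilde u(z,y)=u(z,y)/B(y)$, with $0/0=0$. Set
$$r(z)=\int\tilde u(z,y)\,\nu(dy),\qquad b_i=\sup_zr(z),\qquad a_i=\int Q_y[\tilde u(\cdot,y)]\,\nu(dy).$$
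For each pair $y,y'$, closeness gives
$$Q_y\big[\tilde u(\cdot,y)(1-\tilde u(\cdot,y'))\big]\le\gamma\,Q_{y'}\big[\tilde u(\cdot,y)(1-\tilde u(\cdot,y'))\big]+\delta.$$
Integrating against $\nu\otimes\nu$ yields
$$\int Q_y[\tilde u(\cdot,y)(1-r)]\,\nu(dy)\le\gamma\int Q_{y'}[r\,(1-\tilde u(\cdot,y'))]\,\nu(dy')+\delta.$$
Since $r\le b_i$, we get $a_i(1-b_i)\le\gamma b_i(1-a_i)+\delta$, that is, $a_i\le F(b_i)$. The numbers $a$ and $b$ are the averages of $a_i$ and $b_i$ with weights proportional to $B_i$. Jensen's inequality gives $a\le F(b)$.

For the converse we use subset selection (Ye and Barg, 2018). Let the labels be uniform on $L$ classes, where $L$ is large enough that $k=\lfloor bL\rfloor+1<L$. A guess is a set $z$ of $k$ classes, and $u(z,y)=\mathbf 1\{y\in z\}$. The baseline is $b_L=k/L\ge b$. Put $d=(a-b_L)_+$ and $a_L=b_L+(1-1/L)d$.

On input $y$, output a uniform $k$-set containing $y$ with probability $a_L$, and a uniform $k$-set avoiding $y$ otherwise. This randomizer $Q$ has value $a_L$, and $(b_L,a_L)\to(b,a)$. It remains to check closeness.

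If $d=0$, all $Q_y$ coincide. Suppose $d>0$, so that $a_L\le a$. For $y\ne y'$, let $H=\{z:y\in z,\ y'\notin z\}$. Both $Q_y$ and $Q_{y'}$ are constant on $H$, and $Q_y\le Q_{y'}$ outside $H$. Moreover,
$$Q_{y'}(H)=\tfrac{L}{L-1}b_L(1-a_L)\ge b(1-a),\qquad Q_y(H)-Q_{y'}(H)=\tfrac L{L-1}(a_L-b_L)=d.$$
By (2), $d\le a-b\le h(Q_{y'}(H))$. If an event $S$ contains a fraction $c$ of $H$, then
$$Q_y(S)-Q_{y'}(S)\le cd\le h(c\,Q_{y'}(H))\le h(Q_{y'}(S)).\qquad∎$$

**Corollary 1.** *For $\delta\le1$, every attack on an $(\varepsilon,\delta)$-label-DP mechanism satisfies*
$$\mathrm{Adv}\le\bigg(1-\frac{2(1-\delta)}{1+\sqrt{\delta+(1-\delta)e^\varepsilon}}\bigg)\bar B.$$
*The constant is optimal for every $\varepsilon$, $\delta$ and $n$.*

*Proof.* Write $a-b=1-2x$. Then $b+(1-a)=2x$, so $x\ge0$ and $b(1-a)\le x^2$. Hence (2) gives $1-2x\le(e^\varepsilon-1)x^2+\delta$, which means
$$x\ge x_0:=\frac{1-\delta}{1+\sqrt{\delta+(1-\delta)e^\varepsilon}}.$$
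The pair $b=x_0$, $a=1-x_0$ satisfies (2) with equality, so the converse in Theorem 1 applies. ∎

**Interpretation of Theorem 1.** Corollary 1 is strictly stronger than (1) whenever $\varepsilon>0$ and $\delta<1$. For $\bar B=1$, the bound of Kulynych et al. under $(\varepsilon,\delta)$-DP is
$$a\le\min\{1,\ e^\varepsilon b+\delta,\ 1-e^{-\varepsilon}(1-\delta-b)\}.$$
The value $F(b)$ is strictly smaller whenever $\varepsilon>0$ and $0<b<1-\delta$. Their bound also covers add/remove adjacency, whereas our proof uses the fact that any two values of a label are adjacent.

Theorem 1 also applies when the whole record $(X_i,Y_i)$ is the secret. It therefore gives the same improvement to the DP bound with unknown features in Theorem 3 of Wu et al.

### 3.3 The Optimal Bound for a Given Prior

We call $u$ a *weighted accuracy* if $\mathcal Z=\mathcal Y$ is finite and $u(z,y)=\omega_y\mathbf 1\{z=y\}$ with $\omega_y\in[0,1]$. Up to scaling, this covers both utilities in the experiments of Wu et al.

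**Theorem 2.** *For a weighted accuracy, any prior $\pi$ and any profile $\mathcal P$, put $w_y=\pi(y)\omega_y$. Then*
$$V(\pi,\mathcal P)=\max\Big\{\sum_yw_y\big(m_y+\min\{t,h(m_y)\}\big)\ :\ m_y\ge0,\ t\ge0,\ t+\sum_ym_y=1\Big\}.\tag{3}$$
*Moreover, every $\mathcal P$-close kernel $Q$, whatever its masses, satisfies*
$$\mathrm{val}_\pi(Q)\le V(\pi,\mathcal P)+\sum_y\pi(y)\,(|Q_y|-1)_+.\tag{4}$$

*Proof.* Let $G(m,t)$ be the objective in (3), and let $G^*$ be its maximum. Taking $t=0$ shows $G^*\ge w_{\max}:=\max_yw_y$.

Given a $\mathcal P$-close kernel $Q$, set $m_z=\min_yQ_y(z)$ and $t=1-\sum_zm_z$. Then
$$Q_y(y)\le m_y+h(m_y),\qquad Q_y(y)\le|Q_y|-\sum_{z\ne y}m_z=m_y+t+|Q_y|-1.$$
Since $w_y\le\pi(y)$, it follows that
$$\mathrm{val}_\pi(Q)\le G(m,t)+\sum_y\pi(y)(|Q_y|-1)_+.$$
If $t\ge0$, then $G(m,t)\le G^*$. If $t<0$, then $G(m,t)\le w_{\max}(1-t)+tw_{\max}\le G^*$. This proves (4) with $G^*$ in place of $V$, and in particular $V\le G^*$.

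For the reverse inequality, take a maximizer $(m,t)$. If $t>\max_yh(m_y)$, move mass from $t$ to one coordinate of $m$ until equality holds. This does not decrease $G$. So we may assume $t\le h(m_{y^*})$ for some label $y^*$. With $d_y=\min\{t,h(m_y)\}$ and $\mathbf e_y$ the point mass at $y$, define
$$Q_y=m+d_y\mathbf e_y+(t-d_y)\mathbf e_{y^*}.$$
This is a randomizer with value at least $G^*$.

If $y^*\in S$, then $Q_y(S)-m(S)\le t\le h(m(S))$. Otherwise, $Q_y(S)-m(S)=d_y\mathbf 1\{y\in S\}\le h(m(S))$. Since $Q_{y'}(S)\ge m(S)$ for every $y'$, the randomizer is $\mathcal P$-close. ∎

Formula (3) is a concave maximization over a simplex of dimension $|\mathcal Y|$, although Definition 2 has exponentially many constraints. The proof also constructs a most accurate $f$-DP label randomizer for any prior.

## 4 LABEL-DP BOUNDS ATTACK UTILITY AT EVERY CONFIDENCE LEVEL

A bound on EAU leaves open whether a single release can expose many more labels than expected. The successes on different samples are dependent, so standard concentration inequalities do not apply to $U$ directly.

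Fix the priors, the utility and $\mathcal P$. For $\beta\in(0,1]$, let $R_\beta$ be the supremum of $\mathbb E[U\mid\mathcal E]$ over all $\mathcal P$-label-DP mechanisms, all attacks, and all events $\mathcal E$ with $\mathbb P(\mathcal E)\ge\beta$. The event may depend on the true labels. Thus $R_1$ is the worst-case EAU.

Call the problem *regular* if $u$ is a weighted accuracy, or if $\mathcal Y,\mathcal Z$ are finite and $\mathcal P=\{(\varepsilon,0)\}$.

**Theorem 3.** *For all priors, utilities, profiles, $n\ge1$ and $\beta\in(0,1]$,*
$$\bar V(\mathcal P/\beta)\le R_\beta\le\bar V(\mathcal P/\beta)+\Delta,\qquad \Delta=10\Big(\frac{\log(1/\beta)}n\Big)^{1/3}.$$
*For regular problems, one may take $\Delta=\sqrt{\log(1/\beta)/(2n)}$.*

We prove the lower bound and the regular case here. The general upper bound is proved in Appendix A. The idea is to replace each success by a *shadow* variable that depends on the true label but not on the release. The shadows are independent, and duality tells us how to choose them.

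**Lemma 2.** *For a regular problem and a prior $\pi$, there is $\theta:\mathcal Y\to[0,1]$ such that every $\mathcal P$-close kernel satisfies*
$$\mathrm{val}_\pi(Q)-\sum_y\pi(y)\theta(y)|Q_y|\le V(\pi,\mathcal P)-\sum_y\pi(y)\theta(y).\tag{5}$$

*Proof.* We first check (4) for $\mathcal P=\{(\varepsilon,0)\}$ and a general utility. Put $\gamma=e^\varepsilon$ and $\ell(z)=\min_yQ_y(z)$, so that $\ell\le Q_y\le\gamma\ell$. If $\ell=0$, then $Q=0$ and (4) is trivial.

Otherwise define a randomizer $P$ as follows. If $|\ell|>1$ or $\gamma|\ell|<1$, let $P_y=\ell/|\ell|$ for all $y$. In the remaining case, let $P_y$ be a measure of mass one on the segment from $Q_y$ to $\ell$ if $|Q_y|\ge1$, and on the segment from $Q_y$ to $\gamma\ell$ if $|Q_y|<1$. In all cases $P$ is $\mathcal P$-close, and for each $y$ either $P_y\le Q_y$ or $P_y\ge Q_y$. Hence $Q_y[u(\cdot,y)]\le P_y[u(\cdot,y)]+(|Q_y|-1)_+$, which gives (4).

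So (4) holds for every regular problem. It can be written as
$$\sup_Q\ \min_{\theta\in[0,1]^{\mathcal Y}}\Big\{\mathrm{val}_\pi(Q)-\sum_y\pi(y)\theta(y)(|Q_y|-1)\Big\}\le V(\pi,\mathcal P).$$
Both domains are convex, the second is compact, and the expression is continuous and affine in each argument. Under these conditions, the minimax theorem (Sion, 1958) allows us to exchange the supremum and the minimum. A minimizing $\theta$ satisfies (5). ∎

**Replacing successes by shadows.** Given functions $\theta_i:\mathcal Y\to[0,1]$ and fresh independent uniform variables $\xi_i\in(0,1)$, define
$$W_i=\mathbf 1\{\xi_i\le u(Z_i,Y_i)\},\qquad T_i=\mathbf 1\{\xi_i\le\theta_i(Y_i)\}.$$
The shadows $T_i$ are independent. For $\varphi:\{0,1\}^n\to\mathbb R$, put
$$\psi_i=\varphi(T_{<i},1,W_{>i})-\varphi(T_{<i},0,W_{>i}).$$
Replacing one coordinate at a time gives $\varphi(W)-\varphi(T)=\sum_i\psi_i(W_i-T_i)$.

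Each $\psi_i$ is a function of $(Z,Y_{-i},\xi_{-i})$, and it is nonnegative if $\varphi$ is nondecreasing. In that case let $Q^i$ be the kernel that Lemma 1 associates with $\psi_i$. Averaging first over $\xi_i$, we obtain
$$\mathbb E\varphi(W)-\mathbb E\varphi(T)=\sum_i\Big(\mathrm{val}_{\pi_i}(Q^i)-\sum_y\pi_i(y)\theta_i(y)|Q^i_y|\Big).\tag{6}$$

*Proof of Theorem 3 (lower bound and regular case).* For the lower bound, toss one coin that lands heads with probability $\beta$. On heads, apply nearly optimal $\mathcal P/\beta$-close randomizers independently to the labels. On tails, output a fixed symbol. This mechanism is $\mathcal P$-label-DP. Given heads, the expected utility of its output is arbitrarily close to $\bar V(\mathcal P/\beta)$.

For the upper bound, note that for every real $s$ and every event with $\mathbb P(\mathcal E)\ge\beta$,
$$n\,\mathbb E[U\mid\mathcal E]\le s+\beta^{-1}\mathbb E(nU-s)_+.\tag{7}$$
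Choose $\theta_i$ by Lemma 2 for $\pi_i$ and $\mathcal P/\beta$. Put $\tau=\sum_i\mathbb ET_i$ and $\varphi(w)=(\sum_iw_i-s)_+$. Then $0\le\psi_i\le1$, so $Q^i/\beta$ is $\mathcal P/\beta$-close by Lemma 1. Jensen's inequality over $\xi$, followed by (6) and (5), gives
$$\mathbb E(nU-s)_+\le\mathbb E\varphi(W)\le\mathbb E\varphi(T)+\beta\big(n\bar V(\mathcal P/\beta)-\tau\big).$$
For $\lambda>0$ we have $x_+\le e^{\lambda x-1}/\lambda$, and Hoeffding's lemma gives $\mathbb Ee^{\lambda(\sum_iT_i-\tau)}\le e^{n\lambda^2/8}$. Substituting into (7),
$$n\,\mathbb E[U\mid\mathcal E]\le n\bar V(\mathcal P/\beta)+(s-\tau)+\frac{e^{n\lambda^2/8-\lambda(s-\tau)-1}}{\lambda\beta}.$$
Choose $s-\tau=n\lambda/8+(\log(1/\beta)-1)/\lambda$. The last two terms then sum to $n\lambda/8+\log(1/\beta)/\lambda$, whose infimum over $\lambda$ is $\sqrt{n\log(1/\beta)/2}$. ∎

**Corollary 2.** *Every attack on a $\mathcal P$-label-DP mechanism satisfies*
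$$\mathbb P\big(U>\bar V(\mathcal P/\beta)+\Delta\big)<\beta.$$
*For every $r>0$, some such mechanism and attack satisfy*
$$\mathbb P\big(U\ge\bar V(\mathcal P/\beta)-2r\big)\ge\beta\,(1-e^{-2nr^2}).$$

*Proof.* If the first event had probability at least $\beta$, conditioning on it would contradict Theorem 3. For the second claim, use the coin-tossing mechanism with randomizers within $r$ of optimal, and apply Hoeffding's inequality given heads. ∎

**Interpretation of Theorem 3.** To turn an expected-utility bound into one that holds with confidence $1-\beta$, divide every $\delta$ by $\beta$ and add $\Delta$. This applies to Theorem 1, Corollary 1 and Theorem 2. The lower bound shows that the division by $\beta$ is necessary. The order $n^{-1/2}$ in the regular case is also necessary, by the central limit theorem for binary randomized response.

### 4.1 Arbitrary Mechanisms vs. Leaky Randomized Response

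For a single pair $(\varepsilon,\delta)$, the same method gives a comparison with no error term. A function $\varphi$ on $\{0,1\}^n$ is *supermodular* if its increment in each coordinate is nondecreasing in the other coordinates. Examples are convex functions of $\sum_iw_i$ and products $\prod_{i\in I}w_i$.

**Theorem 4.** *Let $\mathcal Y,\mathcal Z$ be finite, let $u$ take values in $\{0,1\}$, and let $W_i=u(Z_i,Y_i)$ be the successes of an attack on an $(\varepsilon,\delta)$-label-DP mechanism, with $\delta\le1$. Let $\varphi$ be nondecreasing.*

*(a) If $\delta=0$, then $\mathbb E\varphi(W)\le\mathbb E\varphi(T)$, where the $T_i$ are independent Bernoulli variables with means $V(\pi_i,\{(\varepsilon,0)\})$. Independent optimal randomizers attain equality.*

*(b) If $\mathcal Z=\mathcal Y$, $u(z,y)=\mathbf 1\{z=y\}$ and $\varphi$ is supermodular, then*
$$\mathbb E\varphi(W)\le\delta\,\varphi(1,\dots,1)+(1-\delta)\,\mathbb E\varphi(T),$$
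*where the $T_i$ are independent Bernoulli variables with means $v(\pi_i)$. Leaky RRWithPrior attains equality for all such $\varphi$ simultaneously.*

*Proof.* The equality statements follow from the definitions of the mechanisms.

(a) Choose $\theta_i$ by Lemma 2. When $\delta=0$, the close kernels form a cone. The left side of (5) is linear in $Q$ and bounded above on this cone, so it is at most zero. By (6), $\mathbb E\varphi(W)$ is at most the expectation of $\varphi$ at the shadows. Taking $Q=0$ in (5) shows that the $i$th shadow has mean at most $V(\pi_i,\{(\varepsilon,0)\})$. Raising these means cannot decrease the expectation of $\varphi$.

(b) We choose the shadows explicitly. Fix a prior $\pi$, and put $v=v(\pi)$ and $\gamma=e^\varepsilon$. We claim that there are numbers $c_y$ with
$$0\le c_y\le\pi(y),\qquad\sum_yc_y=v,\qquad\gamma(\pi(y)-c_y)\le v-c_y.\tag{8}$$
If $\gamma=1$, put $c_y=v$ at one mode of $\pi$ and $c_y=0$ elsewhere. If $\gamma>1$, put $c_y=(\gamma\pi(y)-v)_+/(\gamma-1)$. The first property holds because $\pi(y)\le v$, and the third is immediate. The second holds because, by the definition of $v$,
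$$\sum_y(\gamma\pi(y)-v)_+=\max_{0\le k\le|\mathcal Y|}(\gamma\Pi_k-kv)=(\gamma-1)v.$$

Suppose that a kernel satisfies $Q_y(z)\le\gamma Q_{y'}(z)+\delta'$ for all $y,y',z$. With $m_z=\min_yQ_y(z)$, property (8) gives
$$(\pi(z)-c_z)Q_z(z)\le(v-c_z)m_z+(\pi(z)-c_z)\delta'\le\sum_{y\ne z}c_yQ_y(z)+(\pi(z)-c_z)\delta'.$$
Adding $c_zQ_z(z)$ and summing over $z$, we get
$$\mathrm{val}_\pi(Q)-\sum_yc_y|Q_y|\le\delta'(1-v).\tag{9}$$

For each $i$, take these numbers for $\pi_i$ and set $\theta_i(y)=c_y/\pi_i(y)$, with $0/0=0$. The shadows then have means $v(\pi_i)$. By supermodularity,
$$\psi_i\le\Psi_i:=\varphi(T_{<i},1,\mathbf 1_{>i})-\varphi(T_{<i},0,\mathbf 1_{>i}),$$
and $\Psi_i$ depends only on $(Y_{-i},\xi_{-i})$. By Lemma 1, (9) applies to $Q^i$ with $\delta'=\delta\,\mathbb E\Psi_i$. Using (6) and the independence of $T_i$ and $\Psi_i$,
$$\begin{aligned}
\mathbb E\varphi(W)-\mathbb E\varphi(T)&\le\delta\sum_i\mathbb E[(1-T_i)\Psi_i]\\
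&=\delta\sum_i\mathbb E\big[\varphi(T_{<i},\mathbf 1_{\ge i})-\varphi(T_{\le i},\mathbf 1_{>i})\big]\\
&=\delta\big(\varphi(1,\dots,1)-\mathbb E\varphi(T)\big).\qquad∎
\end{aligned}$$

**Interpretation of Theorem 4.** Part (b) gives the exact worst case of every positive integer moment of the number of recovered labels. It also shows that the largest probability of recovering all labels in a group $I$ is
$$\delta+(1-\delta)\prod_{i\in I}v(\pi_i).$$
Taking $n=1$ gives $V(\pi,\{(\varepsilon,\delta)\})=\delta+(1-\delta)v(\pi)$. Write $\bar v=\frac1n\sum_iv(\pi_i)$. For $\beta\ge\delta$, Corollary 2 then says that with probability at least $1-\beta$,
$$U\le\bar v+\frac\delta\beta(1-\bar v)+\sqrt{\frac{\log(1/\beta)}{2n}}.\tag{10}$$

Supermodularity cannot be dropped from (b). Take uniform binary labels, $\varepsilon=0$ and $0<\delta\le1/2$. As $n\to\infty$, leaky RRWithPrior reaches accuracy $2/3$ with probability $\delta+o(1)$. The mechanism of Corollary 2 with $\beta=2\delta$ reaches it with probability at least $2\delta-o(1)$.

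## 5 NUMERICAL EXAMPLES

We evaluate the formulas for plain accuracy on three classes, with prior $(0.5,0.3,0.2)$ for every sample. The baseline is $0.5$.

**Expected accuracy.** Under $1$-Gaussian DP, the bounds are as follows.

| Bound | EAU | Advantage |
|---|---|---|
| Wu et al. (2023), best pair $(\varepsilon,\delta)$ | 0.883 | 0.383 |
| Kulynych et al. (2025) | 0.841 | 0.341 |
| Theorem 1 (optimal given the baseline) | 0.793 | 0.293 |
| Theorem 2 (optimal given the prior) | 0.599 | 0.099 |

The maximizer in (3) is $m\approx(0.426,0.156,0.078)$ and $t\approx0.340$.

**Accuracy of one release.** Take $n=10^6$, $\varepsilon=1$ and $\delta=10^{-5}$. A tail bound with an additive term $n\delta$ is vacuous here. By (10), every attack has accuracy below $0.587$ with probability at least $0.99$. RRWithPrior already attains expected accuracy $0.585$.

## 6 DISCUSSION AND CONCLUSION

The advantage framework is due to Wu et al. (2023), and several special cases of our expectation bounds were known. For $\delta=0$, the upper bounds in Theorem 1 and Corollary 1 follow from the usual bound on posterior odds (see Laud and Pankova, 2019; Swanberg et al., 2025). To our knowledge, the sharp form for $\delta>0$ and general $f$ is new. In a related extraction model, Che et al. (2026) bracket the critical baseline under replacement adjacency and leave its exact value open. Theorem 2 extends the optimality of RRWithPrior (Ghazi et al., 2021) from pure DP to all profiles. Bounds under $f$-DP were given by Mahloujifar et al. (2024) for uniform priors and by Kulynych et al. (2025) for binary priors. Busa-Fekete et al. (2024) computed the advantage against binary randomized response.

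For tails, the closest work is that of Steinke et al. (2023) and Swanberg et al. (2025), who compare the successes with Bernoulli variables. Under pure DP, the comparison of Swanberg et al. uses means that depend on the guesses, and they prove it tight for nearly uniform priors. Theorem 4(a) gives an attained law for every prior. Under approximate DP, their Theorem 3.3 adds $n\delta$, and both papers give finer numerical bounds. Theorem 3 determines the limit that any such bound can reach, and Theorem 4(b) is exact at every $n$.

Applying DP to one coordinate, weighted by the outcome on the others, also underlies the recursion of Mahloujifar et al. (2024). Coordinatewise replacement is the classical hybrid argument. Our addition is the choice of replacement variables from the dual of the one-label problem. Xiang et al. (2025) state a domination by independent $f$-DP channels for uniform bits. In our threat model, such a domination fails for $0<\delta<1$ and large $n$, because the leaky mechanism reveals every label with probability at least $\delta$.

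**Limitations.** We retain the assumption of Wu et al. that labels are independent given the features. Our bounds are optimal over all mechanisms with a given guarantee, so a particular learner may leak less. They average over the release, whereas the pure-DP bound of Swanberg et al. holds for each output. We do not know whether the exponent $1/3$ in the general case of Theorem 3 can be raised to $1/2$. Rényi DP implies a profile and hence valid bounds, but we do not claim that these are optimal for Rényi DP.

## A Proof of the General Case of Theorem 3

For general utilities we use the following normalization lemma in place of (4).

**Lemma 3.** *Let $Q$ be $\mathcal P$-close. Suppose that $p\le|Q_y|\le\sigma p$ for all $y$ in a set $C$, where $\sigma\ge1$ and $\sigma p\ge1$. Then $P_y=Q_y/|Q_y|$ satisfies*
$$\int_CP_y[u(\cdot,y)]\,\pi(dy)\le V(\pi,\mathcal P)+2(\sigma-1).$$

*Proof.* Assume that $C$ is nonempty. Dividing $Q$ by $\sigma p\ge1$ preserves closeness, so we may assume $1/\sigma\le|Q_y|\le1$ on $C$. Put $D=\min\{1,h(1)\}$. If $D=0$, the measures $P_y$ coincide on $C$, and a constant randomizer proves the claim.

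Otherwise, $h(x)\ge Dx$ on $[0,1]$. For $y,y'\in C$ and $x=P_{y'}(S)$, we have $Q_{y'}(S)\le x$, and hence $P_y(S)\le\sigma(x+h(x))$. Therefore
$$P_y(S)-P_{y'}(S)\le K\,h(P_{y'}(S)),\qquad K=\sigma+\frac{\sigma-1}D.\tag{11}$$
Fix $y_0\in C$. Define $P'_y=K^{-1}P_y+(1-K^{-1})P_{y_0}$ for $y\in C$, and $P'_y=P_{y_0}=P'_{y_0}$ elsewhere.

For $y,y'\in C$, let $x_0=\min\{P_{y'}(S),P_{y_0}(S)\}$, so that $x_0\le P'_{y'}(S)$. Applying (11) to the label attaining this minimum gives
$$P'_y(S)-P'_{y'}(S)\le\frac{P_y(S)-x_0}K\le h(x_0)\le h(P'_{y'}(S)).$$
Thus $P'$ is a $\mathcal P$-close randomizer.

By (11), the total variation distance between $P_y$ and $P_{y_0}$ is at most $\min\{1,Kh(1)\}\le KD$. So, for $y\in C$, replacing $P_y$ by $P'_y$ lowers the utility by at most $(K-1)D=(\sigma-1)(1+D)\le2(\sigma-1)$. ∎

*Proof of the upper bound in Theorem 3.* The case $\beta=1$ was proved after Lemma 1. For $\beta<1$, put
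$$\eta=\Big(\frac{\log(1/\beta)}n\Big)^{1/3},\qquad\lambda=\eta/3.$$
We may assume $\eta\le1/10$, since otherwise the bound is trivial. Write $u_i=u(Z_i,Y_i)$ and $N=\sum_iu_i$.

*Step 1: smoothing the event.* By continuity, choose $s$ so that $\psi=\min\{1,e^{\lambda(N-s)}\}$ has mean $\beta$. We have
$$(N-s)_+=\psi\cdot(N-s)+\lambda^{-1}\psi\log(1/\psi),$$
and $\mathbb E[\psi\log(1/\psi)]\le\beta\log(1/\beta)$ by concavity. Hence (7) gives
$$\mathbb E[U\mid\mathcal E]\le\frac1n\sum_i\frac{\mathbb E[\psi u_i]}\beta+3\eta^2.\tag{12}$$

*Step 2: reweighting barely changes most priors.* Reweight the experiment by $\psi/\beta$. The new law of $Y$ has density at most $1/\beta$ with respect to $\bigotimes_i\pi_i$, so its relative entropy is at most $\log(1/\beta)$. Its $i$th marginal has density $r_i(y)=\mathbb E[\psi\mid Y_i=y]/\beta$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. With $J(r)=r\log r-r+1\ge0$, this gives
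$$\frac1n\sum_i\int J(r_i)\,d\pi_i\le\eta^3.$$
Taylor's theorem gives $J(r)\ge(r-1)^2/(2\max\{r,1\})$. Consequently, $r\le2(1+\eta)^2\eta^{-2}J(r)$ whenever $|r-1|>\eta$. For $C_i=\{y:|r_i(y)-1|\le\eta\}$, we conclude that
$$\frac1n\sum_i\int_{\mathcal Y\setminus C_i}r_i\,d\pi_i\le2(1+\eta)^2\eta\le2.42\,\eta.\tag{13}$$

*Step 3: applying privacy.* Let $\psi_i=\min\{1,e^{\lambda(N-u_i-s)}\}$. This is a function of $(Z,Y_{-i})$, and $e^{-\lambda}\psi\le\psi_i\le\psi$. By Lemma 1 with $\Psi=1$, the kernel
$$Q_y(S)=\beta^{-1}\mathbb E[\psi_i\mathbf 1\{Z_i\in S\}\mid Y_i=y]$$
is $\mathcal P/\beta$-close. Its masses satisfy $e^{-\lambda}r_i(y)\le|Q_y|\le r_i(y)$. Lemma 3 therefore applies on $C_i$ with
$$p=e^{-\lambda}(1-\eta),\qquad\sigma=e^{\eta/3}\,\frac{1+\eta}{1-\eta}.$$
As a function of $\eta$, $\sigma$ is convex, equals $1$ at $0$, and is below $1.27$ at $1/10$. Thus $\sigma-1\le2.7\eta$.

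For $y\in C_i$ and $P_y=Q_y/|Q_y|$,
$$\beta^{-1}\mathbb E[\psi u_i\mid Y_i=y]\le Q_y[u(\cdot,y)]+r_i(y)-|Q_y|\le P_y[u(\cdot,y)]+\eta+\lambda r_i(y).$$
For $y\notin C_i$, the left side is at most $r_i(y)$. Integrating over $y$ and using Lemma 3,
$$\frac{\mathbb E[\psi u_i]}\beta\le V(\pi_i,\mathcal P/\beta)+5.4\eta+\eta+\frac\eta3+\int_{\mathcal Y\setminus C_i}r_i\,d\pi_i.$$
Finally, average over $i$ and use (12) and (13):
$$\mathbb E[U\mid\mathcal E]\le\bar V(\mathcal P/\beta)+\big(5.4+1+\tfrac13+2.42+0.3\big)\eta\le\bar V(\mathcal P/\beta)+10\eta.\qquad∎$$
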